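# Global convergence of a modified Levenberg-Marquardt method with random backtracking for regular piecewise smooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Du and Gao for a modified Levenberg-Marquardt method needs a continuously differentiable merit function. We extend it to regular piecewise smooth equations with nondifferentiable merit functions by drawing the backtracking factors and two scalar parameters at random. Each iteration still uses one Jacobian, one inexactly solved linear system and an Armijo search. Suppose that the damping is bounded and that the mapping is differentiable at the iterates; arbitrarily small random residuals ensure the latter for almost every starting point. Then, almost surely, an accumulation point is stationary if the merit function is smooth near it, and is a solution if the mapping is piecewise smooth and Lipschitz invertible near it. With uniformly distributed residuals, metric regularity suffices in place of invertibility. As an application, the Newton-min method with random backtracking, kept off the kinks, solves every linear complementarity problem with a P-matrix in finitely many steps almost surely.

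*Keywords:* nonsmooth equations, modified Levenberg-Marquardt method, global convergence, random line search, complementarity problem

*MSC 2020:* 65H10, 90C30, 90C33

## 1. Introduction

Many equilibrium problems can be written as an equation

$$H(x)=0 \tag{1.1}$$

with a locally Lipschitz mapping $H\colon\mathbb R^n\to\mathbb R^n$. The standard example is the nonlinear complementarity problem (NCP)

$$x\ge 0,\quad f(x)\ge 0,\quad x^\top f(x)=0. \tag{1.2}$$

It takes the form (1.1) with the Fischer-Burmeister mapping $H_i(x)=\sqrt{x_i^2+f_i(x)^2}-x_i-f_i(x)$, and also with

$$H_i(x)=\min\{x_i,f_i(x)\},\quad i=1,\dots,n. \tag{1.3}$$

A second example is a system of maxima of finitely many $C^1$ functions,

$$H_i(x)=\max_{j\in J_i}H_{ij}(x),\quad i=1,\dots,n. \tag{1.4}$$

Newton-type methods for (1.1) are usually globalized by a line search on

$$\Psi(x)=\tfrac12\|H(x)\|^2 .$$

Building on Facchinei and Kanzow [9], Du and Gao [7, Theorem 3.1] proved that every accumulation point of an inexact Levenberg-Marquardt method with bounded diagonal damping is a stationary point of $\Psi$. Their proof needs $\Psi\in C^1$. This holds for the Fischer-Burmeister mapping with $f\in C^1$, but in general not for (1.3) or (1.4). The method is also proposed for (1.4) in [7, Remark 3.2]. Example 4.1 below shows that it can then converge to a nonstationary point, even if $H$ is a homeomorphism with two affine pieces.

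This difficulty is an old one. Pang's theorem on the damped Newton method [16] assumes strong differentiability at the accumulation point. The line search methods in [6] give stationarity for an active piece under an additional restriction on the pieces. Methods that handle general kinks use more information or do more work:

- Ralph [17] follows a path defined by a piecewise linear model.
- Fischer, Herrich, Izmailov, Scheck and Solodov [11] reach B-stationary points by solving linear programs for several pieces.
- Dussault, Frappier and Gilbert [8] replace the linear system for (1.3) by a system of equations and inequalities.
- Smoothing methods such as [4] need explicit smooth approximations with nonsingular Jacobians.
- Gradient sampling and related methods [3], [15], [19] combine gradients from several points and aim at Clarke stationarity, exact or approximate. A Clarke stationary point need not be a solution even if $H$ has a Lipschitz inverse (Example 4.2).

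We show that for regular piecewise smooth equations it is enough to randomize the parameters of the method of [7]. The main change is to replace the backtracking factor $1/2$ by independent uniform random numbers. The method never locates a kink and never evaluates an inactive piece. Assume that the damping is bounded and that $H$ is differentiable at the iterates. Theorem 3.1 states that, almost surely, every accumulation point $x^\star$ has the following properties.

1. If $\Psi$ is $C^1$ near $x^\star$, then $\nabla\Psi(x^\star)=0$, as in [7].
2. If $H$ is piecewise smooth and Lipschitz invertible near $x^\star$, then $H(x^\star)=0$.
3. If the residuals of the linear systems are uniformly distributed, then metric regularity can replace invertibility in 2.

To our knowledge, 2 and 3 were not known for any Armijo method that solves one linear system with the Jacobian at the current iterate. No restriction is placed on how the kinks meet at $x^\star$, and the generalized Jacobian there may contain singular matrices.

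The idea of stepping just beyond a kink is due to Harker and Pang [12], who use the explicitly known break points of a linear complementarity problem. Following the preimage of a segment goes back to Katzenelson [13] and underlies [17]; here it occurs only in the proof. Randomization is used in [3] and [19] to collect gradients, whereas we use it to pass through kinks. The main new step is Lemma 3.4, which shows that any configuration of kinks near a regular point can be passed in a bounded number of Armijo steps, each of probability bounded below.

Section 2 collects the facts we need. Section 3 contains the method, the convergence theorems and their applications. Section 4 gives examples that explain the hypotheses.

## 2. Preliminaries

Norms are Euclidean, and $B(x,r)$ is a closed ball. Let $D_H$ be the set of points where $H$ is differentiable; its complement has measure zero. The B-differential $\partial_BH(x)$ is the set of limits of $H'(y)$ as $y\to x$ in $D_H$, and $\partial H(x)$ is its convex hull. A point $x$ is Clarke stationary for $\Psi$ if $V^\top H(x)=0$ for some $V\in\partial H(x)$, see [5]. If $\Psi$ is $C^1$ near $x$, then $\nabla\Psi(x)=V^\top H(x)$ for all $V\in\partial_BH(x)$.

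**Definition 2.1.** $H$ is *piecewise smooth* near $\bar x$ if there are $C^1$ mappings $H^1,\dots,H^N$, called pieces, with $H(x)\in\{H^1(x),\dots,H^N(x)\}$ for all $x$ near $\bar x$. The piece $H^i$ is *active* at $x$ if $H(x)=H^i(x)$.

**Proposition 2.1.** *Let $H$ be piecewise smooth near $\bar x$.*

(I) *The pieces can be chosen so that $H^i(\bar x)=H(\bar x)$ and $(H^i)'(\bar x)\in\partial_BH(\bar x)$ for all $i$.*

(II) *For any choice of pieces, the derivative of $H$ at a point $y$ along $v$, when it exists, equals $(H^i)'(y)v$ for some $i$ active at $y$. If $y\in D_H$, then $H'(y)=(H^i)'(y)$ for some $i$ active at $y$.*

*Proof.* Part (I) is the reduction to essentially active pieces [18, Proposition 4.1.1]. For (II), one piece is active at $y+t_lv$ along a sequence $t_l\downarrow0$, and by continuity it is active at $y$. The last assertion follows because $\mathbb R^n$ is not a finite union of proper subspaces. □

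**Definition 2.2.** $H$ is *Lipschitz invertible* at $\bar x$ if, for some $L$,
$$\|y-z\|\le L\|H(y)-H(z)\|\quad\text{for all $y,z$ near }\bar x.$$
It is *metrically regular* at $\bar x$ if, for some $L$,
$$\operatorname{dist}(y,H^{-1}(v))\le L\|H(y)-v\|\quad\text{for all $y$ near $\bar x$ and $v$ near }H(\bar x).$$

**Proposition 2.2.** *Each of the following properties implies the next: all matrices in $\partial H(\bar x)$ are nonsingular; $H$ is Lipschitz invertible at $\bar x$; $H$ is metrically regular at $\bar x$; all matrices in $\partial_BH(\bar x)$ are nonsingular.*

*Proof.* The first implication is Clarke's inverse function theorem [5, Theorem 7.1.1], and the second follows from invariance of domain. For the third, take $y\in D_H$ near $\bar x$, apply metric regularity with $v=H(y)+tw$, and let $t\downarrow0$. This gives $\|H'(y)^{-1}\|\le L$, and the bound passes to limits. □

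For a Borel set $S\subset(0,1)$ put $\Lambda(S)=\int_S dt/t$.

**Proposition 2.3.** *Let $\vartheta_1,\vartheta_2,\dots$ be independent and uniform on $(0,1)$. The sequence $\vartheta_1,\vartheta_1\vartheta_2,\vartheta_1\vartheta_2\vartheta_3,\dots$ tends to zero almost surely and misses $S$ with probability $\exp(-\Lambda(S))$. The events of missing disjoint sets are independent.*

*Proof.* The negative logarithms of its terms are the arrival times of a Poisson process of rate one. □

## 3. The randomized Levenberg-Marquardt method and its global convergence

**Modified Levenberg-Marquardt Method (R)**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\varrho>0$, $p>2$, $a\in(0,1)$, $M\ge0$ and $0<\beta_-<\beta_+<\frac12$. Set $k=0$.

*Step 1.* Take $V_k\in\partial_BH(x_k)$, with $V_k=H'(x_k)$ if $x_k\in D_H$. Put $g_k=V_k^\top H(x_k)$. If $g_k=0$, stop.

*Step 2.* Choose $\alpha_k\in[0,a]$ and $D_k=\operatorname{diag}(\lambda_i^{(k)}H_i(x_k))$ with $\|D_k\|\le M$. Draw $\xi_k$ uniformly from $(0,1)$. If $G_k=V_k^\top V_k+\xi_k^2D_k$ is nonsingular, find $d_k$ with

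$$G_kd_k=-g_k+r_k, \tag{3.1}$$

$$\|r_k\|\le\xi_k\alpha_k\|g_k\|. \tag{3.2}$$

If $G_k$ is singular, or if

$$g_k^\top d_k\le-\xi_k\varrho\|d_k\|^p \tag{3.3}$$

fails, put $d_k=-g_k+r_k'$, where $r_k'$ is any vector obeying the bound (3.2).

*Step 3.* Draw $\beta_k$ uniformly from $[\beta_-,\beta_+]$ and $\vartheta_1,\vartheta_2,\dots$ uniformly from $(0,1)$. Let $t_k$ be the first of the trial values $1,\vartheta_1,\vartheta_1\vartheta_2,\dots$ that satisfies

$$\Psi(x_k+td_k)\le\Psi(x_k)+\beta_kt\,g_k^\top d_k. \tag{3.4}$$

Set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 1.

Each of these draws is independent of everything before it. The other choices may depend measurably on the past. The trial value $1$ may be omitted in any iteration, provided this is decided before the $\vartheta_j$ are drawn. If the method stops, we continue the sequence as a constant. We write $\mathcal F_k$ for the history up to the computation of $x_k$.

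Fixing $\xi_k=1$, $\beta_k=\beta$, $\vartheta_j=\frac12$ and $r_k'=0$ gives Method (I) of [7]. We say that *uniform residuals* are used if $\alpha_k=\min\{a,\|H(x_k)\|\}$ and $r_k=r_k'$ is drawn uniformly from the ball (3.2).

Step 2 always gives $g_k^\top d_k<0$. Hence Step 3 ends almost surely if $\Psi\in C^1$ or $x_k\in D_H$. For a nonsmooth merit function we use the following condition.

**(D)** Almost surely, every iterate belongs to $D_H$ or is a zero of $H$.

**Lemma 3.1.** *Condition* (D) *holds in each of the following cases.*

(i) *$x_0\in D_H$, and $r_k=r_k'$ has a density conditionally on everything chosen before it. The size of $r_k$ may be arbitrarily small.*

(ii) *$H$ is differentiable outside the zero set $Z$ of a real analytic function on $\mathbb R^n$, $x_0\notin Z$, and the trial value $1$ is omitted whenever $x_k+d_k\in Z$ and $H(x_k+d_k)\ne0$.*

*Proof.* In case (i), $d_k$ is one of two nonsingular affine images of $r_k$, so it has a density. The countably many trial values are independent of $d_k$. Thus all trial points lie in $D_H$ almost surely. In case (ii), a line through a point outside $Z$ meets $Z$ in a countable set, which the random trial points miss almost surely. □

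Call $\bar x$ an *escape point* if there are an open neighborhood $W$ of $\bar x$, an integer $K$ and a number $\pi\in(0,1)$ such that, for every $k$,

$$\mathbb P\big(\Psi(x_{k+K})\le(1-\pi)\Psi(x_k)\mid\mathcal F_k\big)\ge\pi\quad\text{on }\{x_k\in W\}. \tag{3.5}$$

In the next two lemmas we assume that $\Psi\in C^1$ or that (D) holds.

**Lemma 3.2.** *Almost surely, no escape point $\bar x$ with $H(\bar x)\neq0$ is an accumulation point of $\{x_k\}$.*

*Proof.* Shrink $W$ so that $\Psi\ge\Psi(\bar x)/2$ on it. Since $\Psi(x_k)$ is nonincreasing,
$$\tfrac12\pi^2\Psi(\bar x)\sum_k\mathbb P(x_k\in W)\le\sum_k\mathbb E[\Psi(x_k)-\Psi(x_{k+K})]\le K\Psi(x_0).$$
So $W$ is visited finitely often almost surely. Countably many such neighborhoods cover all the points in question. □

**Lemma 3.3.** *If $\Psi$ is $C^1$ near $\bar x$ and $\nabla\Psi(\bar x)\ne0$, then $\bar x$ is an escape point.*

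*Proof.* Let $x_k$ be near $\bar x$ and $\xi_k\ge\frac12$. If (3.1)–(3.3) hold, then
$$\frac{(1-a)\|g_k\|}{\|V_k\|^2+M}\le\|d_k\|\le\Big(\frac{2\|g_k\|}{\varrho}\Big)^{1/(p-1)}.$$
Hence $d_k$ is bounded and $g_k^\top d_k\le-c$ for a constant $c>0$. The same is true if $d_k=-g_k+r_k'$. By continuity of $\nabla\Psi$, there is a fixed $\tau\in(0,1)$ such that (3.4) holds for all $t\le\tau$. With probability $\frac12$ a trial value falls in $[\tau/2,\tau]$. In that case $t_k\ge\tau/2$, and $\Psi$ decreases by at least $\beta_-c\tau/2$. □

We turn to the nonsmooth case. Call $\bar x$ *regular* if $H$ is piecewise smooth near $\bar x$ and one of the following holds:

**(R1)** $H$ is Lipschitz invertible at $\bar x$;

**(R2)** $H$ is metrically regular at $\bar x$, and uniform residuals are used.

Fix a regular point $\bar x$ with $H(\bar x)\ne0$. We shall describe favorable runs of the method near $\bar x$ by a deterministic game. Multiplying $H$ by a positive constant changes neither the Newton direction nor the test (3.4) for a given direction. In the game we therefore assume that $e=H(\bar x)$ is a unit vector.

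Choose pieces as in Proposition 2.1 (I), and put
$$A_i=(H^i)'(\bar x),\qquad b_i=-A_i^{-1}e .$$
Let $L\ge1$ serve in Definition 2.2 and bound the norms of the $(H^i)'$ and of their inverses near $\bar x$. By Proposition 2.1 (II), $H$ is $L$-Lipschitz near $\bar x$. The set
$$\Gamma=\{0\}\cup\{-e^\top A_jb_i: 1\le i,j\le N\}$$
is finite. So there are $\gamma>0$ and a closed interval $J\subset[\beta_-,\beta_+]$ of positive length with $\operatorname{dist}(J,\Gamma)\ge3\gamma$. Note that $\gamma<\frac16$. For an index set $I$ let
$$T_I=\{v: A_iv=A_jv\text{ for all }i,j\in I\},$$
and let $\kappa$ be the least positive number among $1$ and all the distances $\operatorname{dist}(b_i,T_I)$. Under (R1) put $\chi=0$. Under (R2) fix any $\chi$ with $0<\chi\le\min\{\gamma,\kappa\}/(4L^2)$.

We call these objects the *data*. Constants in $O(\cdot)$ depend only on the data other than $\chi$. The notation $u\ll v$ means that $u/v$ is chosen sufficiently small in terms of the data. For $\eta\ll1$, let $\Omega$ be an open ball about $\bar x$, of radius at most $\eta$, on which

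$$\|(H^i)'-A_i\|\le\eta\quad(1\le i\le N),\qquad\|H-e\|\le\eta/(2L). \tag{3.6}$$

A *position* is a point $y\in\Omega\cap D_H$. For $c,h\in(0,1)$, a *$(c,h)$-move* from $y$ has four stages.

1. The controller names $\hat d$ with $\|H'(y)\hat d+e\|\le\chi$. The move is *ordinary* if $\hat d=-H'(y)^{-1}e$. Under (R1) all moves are ordinary.
2. The opponent chooses $\beta\in J$ and $d$ with $\|d-\hat d\|\le\eta$. This determines the set of acceptable steps
$$\mathcal A=\{t\in(0,1):\Psi(y+td)\le\Psi(y)+\beta tH(y)^\top H'(y)d\}.$$
3. The controller names $s>0$ such that $[s,(1+c)s]\subset\mathcal A\cap(0,h]$ and $\Lambda(\mathcal A\cap[s,h])\le1/c$.
4. The opponent chooses $t\in[s,(1+c)s]$ with $y+td\in D_H$. The next position is $y+td$.

The bound in stage 3 will ensure that backtracking has a fair chance of reaching the named interval without stopping earlier. A strategy remains valid when $c$ is decreased. For $h'<h$, a $(c,h')$-move can be played as a $(c',h)$-move if

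$$1/c'\ge 1/c+\Lambda(\mathcal A\cap[h',h]). \tag{3.7}$$

In every move $\|d\|\le2L$. Define the slope
$$\sigma(t)=e^\top\big(H(y)-H(y+td)\big)/t .$$
If $y+td\in\Omega$, then (3.6) gives $\Psi(y)-\Psi(y+td)=t(\sigma(t)+O(\eta))$. Also $|H(y)^\top H'(y)d+1|\le\chi+O(\eta)$. Therefore

$$\sigma(t)\ge\beta+\gamma\ \Longrightarrow\ t\in\mathcal A\ \Longrightarrow\ \sigma(t)\ge\beta-\gamma. \tag{3.8}$$

In particular, a step with $\sigma(t)\ge\frac34$ is acceptable, and an acceptable step has $\sigma(t)\ge2\gamma$. Summing over moves, we see that any position $z$ reached from $x$ satisfies

$$\|z-x\|\le(L/\gamma)\|H(z)-H(x)\|. \tag{3.9}$$

Let $S(y,\tau)=\{H(y)-ue:0\le u\le\tau\}$. We say that the controller *follows $S(y,\tau)$ with error $\Delta$* if, starting from $y$ and whatever the opponent does, the play reaches a position $z$ with $\|H(z)-H(y)+\tau e\|\le\Delta$, and the values of $H$ at all positions on the way are within $\Delta$ of $S(y,\tau)$. Put $R=3L/\gamma+3L$.

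**Lemma 3.4.** *For every $\nu\in\{1,\dots,N\}$ and $\theta\in(0,1)$ there are $\eta_0>0$, $c>0$ and an integer $K$ with the following property. Let $\eta\le\eta_0$, let $x$ be a position, and let $B(x,Rh)\subset\Omega$. If $H$ is a selection of at most $\nu$ of the pieces on $B(x,Rh)$, then the controller can follow $S(x,h)$ with error $\theta h$ in at most $K$ $(c,h)$-moves.*

*Proof.* We use induction on $\nu$. Let $X=B(x,Rh)$, let $I$ index the pieces used on $X$, and put $T=T_I$. For $v\in T$ write $Av$ for the common value of $A_iv$, $i\in I$. The phrase "in boundedly many moves" will mean that the number of moves, $1/c$ and $1/\eta_0$ are bounded in terms of the data and the stated tolerances only.

All strategies below keep $\|H(y)-H(x)\|\le3h$ at each position $y$. By (3.9), applied move by move, $B(y,3Lh)\subset X$. Thus all trial points with $t\le h$ lie in $X$. At a position $y$, Proposition 2.1 (II) gives an active $i\in I$ with $H'(y)=(H^i)'(y)$, which we call *the index at $y$*. For this index, $d=b_i+O(\eta)$ in an ordinary move, and $\|d-b_i\|\le L\chi+O(\eta)$ in any move.

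Integrating along a segment and using Proposition 2.1 (II), we get

$$H(y+v)-H(y)=Av+O(\eta\|v\|)\qquad(v\in T;\ y,y+v\in X). \tag{3.10}$$

Suppose first that all $b_i$, $i\in I$, equal one vector $b$. This includes the case $\nu=1$. Then $b\in T$ and $Ab=-e$, so an ordinary move has $H(x+td)=H(x)-te+O(\eta t)$ for $t\le h$. All these steps are acceptable. One move with $c=\theta/2$ and $s=h/(1+c)$ suffices when $\eta\ll\theta$.

Assume from now on that the $b_i$, $i\in I$, are not all equal. Then $\nu\ge2$, none of these vectors lies in $T$, and $e\notin AT$. Define the $2L$-Lipschitz function
$$\delta(y)=\max_{i,j\in I}\|H^i(y)-H^j(y)\| .$$
It vanishes where all the pieces meet, and $\|H(y)-H^i(y)\|\le\delta(y)$ for $y\in X$, $i\in I$. We need three estimates for $y,z\in X$.

**(a)** There is $v\in T$ with $\|v\|=O(\|H(z)-H(y)\|+\delta(y))$ such that
$$z-y=v+O(E),\qquad H(z)-H(y)=Av+O(E),$$
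where $E=\delta(y)+\delta(z)+\eta\|H(z)-H(y)\|$.

**(b)** If $\|H(z)-H(y)+\tau e\|\le\Delta$ for a real $\tau$, and $i\in I$ is active at $z$, then
$$z-y=\tau b_i+O(\Delta+\delta(y)+\eta|\tau|),\qquad|\tau|=O(\Delta+\delta(y)+\delta(z)).$$

**(c)** If $b=\pm b_i$ with $i\in I$, $\tau>0$ and $y+\tau b\in X$, then there is a single $j\in I$ with
$$H(y+tb)-H(y)=tA_jb+O(\delta(y)+\eta t)\qquad(0\le t\le\tau).$$

To prove them, note that (3.6) gives $H^j(z)-H^j(y)=A_j(z-y)+O(\eta\|z-y\|)$ for every $j$. For $i$ active at $z$ this yields
$$H(z)-H(y)=A_i(z-y)+O(\delta(y)+\eta\|z-y\|).$$
Hence $\|z-y\|=O(\|H(z)-H(y)\|+\delta(y))$, and the first part of (b) follows. Subtracting the relations for $j,l\in I$ gives $(A_j-A_l)(z-y)=O(E)$. Thus $\operatorname{dist}(z-y,T)=O(E)$, and (a) holds with the orthogonal projection $v$ of $z-y$ onto $T$. The second part of (b) follows from (a) because $e\notin AT$.

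For (c), group the indices $j\in I$ by the value of $A_jb$. For a suitable constant $C$, pieces from different groups have different values at $y+tb$ whenever $t>C\delta(y)$. The sets of $t\in(C\delta(y),\tau]$ at which the respective groups contain an active piece are therefore disjoint and relatively closed. They cover this interval, so one group is active throughout it. This gives (c) for $t>C\delta(y)$. For smaller $t$, (c) follows from Lipschitz continuity.

*Part 1: segments that avoid the meeting set.* Call a segment $S$ *$\zeta$-clear* if $\delta(y)\ge\zeta$ for all $y\in X$ with $\operatorname{dist}(H(y),S)\le\zeta$. Fix a tolerance $\omega\in(0,1)$. Let $h'\le h$, $\zeta=\omega h'$ and $\zeta\le\tau\le h'$. Let $z$ be a position reached from $x$ such that $S(z,\tau)$ is $\zeta$-clear and its $\zeta$-neighborhood lies in $B(H(x),3h)$. We claim that $S(z,\tau)$ can be followed with error $\zeta$ in boundedly many $(c,h')$-moves.

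Put $m=\lceil5LR/\omega\rceil$ and $h''=\tau/m$. Let $y$ be a position with $\operatorname{dist}(H(y),S(z,\tau))\le\zeta$. Then $B(y,Rh'')\subset X$ and $\delta(y)\ge5LRh''$. If every piece from $I$ were active somewhere in $B(y,Rh'')$, we would have $\delta(y)\le4LRh''$. So at most $\nu-1$ pieces are needed on this ball.

Apply the induction hypothesis $m$ times in succession, with scale $h''$ and tolerance $\omega$. The accumulated error never exceeds $\omega\tau\le\zeta$, so each application is justified. Since $\log(h'/h'')\le\log(m/\omega)$, the claim follows from (3.7).

*Part 2: crossing the meeting set.* Fix tolerances $\mu,\theta'\in(0,1)$. Let $h'\le h$, and let $x'$ be $x$ or a position reached from it, with
$$\|H(x')-H(x)\|\le h,\qquad\delta(x')\ge\mu h'.$$
We claim that $S(x',h')$ can be followed with error $\theta'h'$ in boundedly many $(c,h')$-moves.

Choose $\varepsilon\ll\min\{\mu,\theta'\}$, then $\omega\ll\varepsilon$, and let $\eta\le\omega$. Put $\ell=\varepsilon h'$ and $\zeta=\omega h'$. If $S(x',h')$ is $\zeta$-clear, Part 1 applies. Otherwise there are $q\in X$ and $\tau_0\in[0,h']$ with
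$$\delta(q)<\zeta,\qquad H(q)=H(x')-\tau_0e+O(\zeta).$$
By (b), $\|x'-q\|=O(\tau_0+\zeta)$. Hence $\mu h'\le\delta(x')=O(\tau_0+\zeta)$, and so $\tau_0\ge2\ell$.

The segment $S(x',\tau_0-\ell)$ is $\zeta$-clear. Indeed, a point violating this would, together with $q$, give $\ell=O(\zeta)$ by the second part of (b). Part 1 therefore brings us to a position $z$, with index $i$, such that

$$H(z)=H(q)+\ell e+O(\zeta),\qquad z=q-\ell b_i+O(\zeta). \tag{3.11}$$

The second relation comes from (b). We next make one move to a position $w=q+O(\ell)$ for which $S(w,h')$ is $\zeta$-clear. In this move $s\ge\ell$, so $\Lambda(\mathcal A\cap[s,h'])\le\log(1/\varepsilon)$.

*Under* (R1), fix $u_0\ll1$. Make an ordinary move with $s=(1+u_0)\ell$ and $c\le u_0/2$. For $t=(1+u)\ell$ with $u_0\le u\le2u_0$, (3.11) gives

$$w:=z+td=q+u\ell b_i+O(\zeta). \tag{3.12}$$

Thus $\sigma(t)=1+O(u_0+\zeta/\ell)\ge\frac34$, and the move is legal.

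Suppose that $S(w,h')$ is not $\zeta$-clear. Then some $y\in X$ has $\delta(y)<\zeta$ and $H(y)=H(w)-\tau e+O(\zeta)$ with $\tau\ge0$. Applying (b) to $q$ and $y$ gives $\tau=O(\ell)$. By (a) there is then $v\in T$ with $v=O(\ell)$ and
$$H(w)=H(q)+\tau e+Av+O(\zeta).$$
Apply (c) at $q$ in the direction $-b_i$, on the interval $[0,\max\{\ell,\tau\}]$. At $t=\ell$, (3.11) shows that $-A_jb_i=e+O(\zeta/\ell)$. At $t=\tau$ we therefore get $H(q-\tau b_i)=H(q)+\tau e+O(\zeta)$. All the points involved are within $O(\ell)$ of $z$ and so lie in $X$. By (3.10),
$$H(q-\tau b_i+v)=H(w)+O(\zeta).$$
Lipschitz invertibility and (3.12) now give $(\tau+u\ell)b_i=v+O(\zeta)$. Hence $\kappa u_0\ell=O(\zeta)$, contrary to $\omega\ll\varepsilon$.

*Under* (R2), fix $u_0\ll\chi$. Metric regularity provides $w_0$ with
$$H(w_0)=H(q)-u_0\ell e,\qquad\|w_0-q\|\le Lu_0\ell.$$
Name $\hat d=(w_0-z)/\ell$. By (3.11), $\|H'(z)\hat d+e\|=O(u_0+\zeta/\ell+\eta)\le\chi$. Take $s=\ell$ and $c\le\omega$. Every resulting point is $w=w_0+O(\zeta)$, and $\sigma(t)=1+u_0+O(\zeta/\ell)\ge\frac34$. So the move is legal. If $y\in X$ had $\delta(y)<\zeta$ and $H(y)=H(w)-\tau e+O(\zeta)$ with $\tau\ge0$, then (b), applied to $q$ and $y$, would give $u_0\ell+\tau=O(\zeta)$. This is again impossible.

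In both cases we finish by applying Part 1 to $S(w,\max\{h'-\tau_0,\ell\})$. The total error is $O(\ell)\le\theta'h'$.

*Part 3: an arbitrary starting position.* Choose new tolerances $\varepsilon\ll\theta$ and $\mu\ll\varepsilon^2$, and let $\eta\le\varepsilon$. If $\delta(x)\ge\mu h$, Part 2 completes the proof.

Suppose that $0<\delta(x)<\mu h$, and put $h'=\delta(x)/\varepsilon$. Then $h'\ll\varepsilon h$. Part 2, with both tolerances equal to $\varepsilon$, gives a strategy that follows $S(x,h')$ with error $\varepsilon h'$ in boundedly many $(c,h')$-moves. The ratio $h/h'$ is not bounded, so we have to control the acceptable steps between $h'$ and $h$.

At each position $y$ of this play, $\delta(y)=O(h')$ by (3.9). Let $i$ be the index at $y$. Once $d$ and $\beta$ have been chosen, (c) gives $j\in I$ such that
$$|\sigma(t)+e^\top A_jb_i|\le L^2\chi+O(h'/t+\eta)\qquad(0<t\le h).$$
For a constant $C_1\ge1$, the right-hand side is at most $\gamma$ when $t\ge C_1h'$. Since $\operatorname{dist}(\beta,\Gamma)\ge3\gamma$, (3.8) leaves two possibilities.

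- *No step in $[C_1h',h]$ is acceptable.* Then $\Lambda(\mathcal A\cap[h',h])\le\log C_1$. By (3.7), the planned move can be played as a $(c',h)$-move with $1/c'$ bounded.

- *Every step in $[C_1h',h]$ is acceptable.* Then the controller abandons the plan and names $s=\varepsilon h$. This is legal as soon as $1/c\ge\log(1/\varepsilon)$. Let $w$ be the next position. Since $\operatorname{dist}(d,T)\ge\kappa/2$, estimate (a) gives $\varepsilon h=O(\delta(w)+h'+\eta\varepsilon h)$. Thus $\delta(w)\ge c_1\varepsilon h$ for a constant $c_1\in(0,1)$. Also $\|H(w)-H(x)\|=O(\varepsilon h)\le\theta h/2$. Part 2, applied from $w$ with scale $h$ and tolerances $c_1\varepsilon$ and $\theta/2$, completes the play.

It remains to treat a play in which the second possibility never occurs. It ends at a position $z$, with index $i$, such that $H(z)=H(x)-h'e+O(\varepsilon h')$. By (b), $z=x+h'b_i+O(\varepsilon h')$. Apply (c) at $x$ in the direction $b_i$ on $[0,h]$. The value $t=h'$ gives $A_jb_i=-e+O(\varepsilon)$, and hence

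$$H(x+tb_i)=H(x)-te+O(\varepsilon h)\qquad(0\le t\le h). \tag{3.13}$$

In an ordinary move from $z$ we have $z+td=x+tb_i+O(\varepsilon h)$. So every $t\in[h/(1+\varepsilon),h]$ satisfies $\sigma(t)=1+O(\varepsilon)$ and $H(z+td)=H(x)-he+O(\varepsilon h)$. One move with $s=h/(1+\varepsilon)$ and $c\le\varepsilon$ finishes the play.

Finally, let $\delta(x)=0$, and let $i$ be the index at $x$. Divide (c), for $y=x$ and $b=b_i$, by $t$ and let $t\downarrow0$. This gives $A_jb_i=H'(x)b_i+O(\eta)=-e+O(\eta)$. Thus (3.13) holds, and the same last move works from $z=x$. □

**Lemma 3.5.** *Under* (D)*, every regular point $\bar x$ with $H(\bar x)\ne0$ is an escape point.*

*Proof.* Let $x_k\in D_H$ be near $\bar x$, and put $d_k^N=-V_k^{-1}H(x_k)$. For small $\xi_k$, the matrix $G_k$ is nonsingular and every solution of (3.1)–(3.2) is within a constant times $\xi_k$ of $d_k^N$. Since $g_k^\top d_k^N=-\|H(x_k)\|^2$, the test (3.3) then holds.

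Under (R2) we can say more. The vector $-G_k^{-1}g_k$ is within a constant times $\xi_k^2$ of $d_k^N$, and $d_k$ is uniform on an ellipsoid about it whose semiaxes are comparable to $\xi_k$. Hence there are constants $\xi_0,\rho_0>0$ such that, for $\xi_k\in[\xi_0/2,\xi_0]$, the direction $d_k$ is uniform on a set of bounded volume containing $B(d_k^N,\rho_0)$. In this case take $\chi\le\rho_0/(2L)$ and $\eta\le\rho_0/3$.

Apply Lemma 3.4 with $\nu=N$ and $\theta=\frac12$. Fix $\eta$, $\Omega$ and $h$ with $B(\bar x,2Rh)\subset\Omega$, and let $W$ be the interior of $B(\bar x,Rh)$. For $x_k\in\Omega\cap D_H$, any $\hat d$ that the controller may name satisfies $\|\hat d-d_k^N\|\le L\chi+\eta/2$. Under either (R1) or (R2), the event
$$\|d_k-\hat d\|\le\eta,\qquad\beta_k\in J$$
therefore has conditional probability at least a constant $\pi_1>0$.

On this event, let $s$ be the controller's reply. If the unit step is taken, then (3.4) reduces the normalized merit function by at least $\beta_-/2$. Otherwise $t_k\in[s,(1+c)s]$, provided that some trial value falls in this interval and none falls in $\mathcal A\cap((1+c)s,1)$. The latter set has $\Lambda$-measure at most $1/c+\log(1/h)$. By Proposition 2.3, this has probability at least
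$$\pi_2=\frac{c}{1+c}\,h\exp(-1/c).$$
In view of (D), each iteration is thus, with conditional probability at least $\pi_1\pi_2$, either a move of the game or a unit step with the above decrease.

A completed play from $x$ ends at $z$ with $\|H(z)-H(x)+he\|\le h/2$. By (3.6), $\Psi(x)-\Psi(z)\ge h/4$. Backward induction on the number of remaining moves now shows that, from $x_k\in W$, the normalized merit function decreases by at least $\min\{h/4,\beta_-/2\}$ within $K$ iterations, with probability at least $(\pi_1\pi_2)^K$. The induction bounds the probability of this measurable event for each history separately, so the strategy need not be measurable. As $\Psi$ is bounded on $W$, (3.5) follows. □

We can now state the main result.

**Theorem 3.1.** *Let $H$ be locally Lipschitz, and suppose that $\Psi\in C^1$ or that* (D) *holds. Then, almost surely, Method* (R) *is well defined and every accumulation point $x^\star$ of $\{x_k\}$ has the following properties.*

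(i) *If $\Psi$ is $C^1$ near $x^\star$, then $\nabla\Psi(x^\star)=0$.*

(ii) *If* (D) *holds, and $H$ is piecewise smooth near $x^\star$ and Lipschitz invertible at $x^\star$, then $H(x^\star)=0$.*

(iii) *If $x_0\in D_H$, uniform residuals are used, and $H$ is piecewise smooth near $x^\star$ and metrically regular at $x^\star$, then $H(x^\star)=0$.*

*Proof.* Well-definedness was noted before Lemma 3.1, and that lemma gives (D) in case (iii). By Lemmas 3.3 and 3.5, a point that violates one of the three assertions is an escape point at which $H\ne0$. Lemma 3.2 excludes all such points simultaneously. □

The local part of the next theorem uses the usual argument for piecewise Newton methods, compare [14], [9].

**Theorem 3.2.** *Assume* (D).

(i) *Almost surely, if $\{x_k\}$ has a regular accumulation point $x^\star$, then $x_k\to x^\star$ and $H(x^\star)=0$. If also $D_k\to0$, $\alpha_k\to0$ and the unit trial is never omitted, then the convergence is finite or Q-superlinear.*

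(ii) *If $\{x:\Psi(x)\le\Psi(x_0)\}$ is bounded and consists of regular points, then $\{x_k\}$ converges almost surely to a solution of* (1.1). *Moreover, $\mathbb E\Psi(x_k)\le C\rho^k$ for some $C>0$ and $\rho\in(0,1)$.*

*Proof.* Let $x^\star$ be a regular zero. Propositions 2.1 and 2.2 give, for some $c_0>0$ and all $x$ and $x_k\in D_H$ near $x^\star$,

$$\|H(x)\|\ge c_0\|x-x^\star\|,\qquad d_k^N=x^\star-x_k+o(\|x_k-x^\star\|). \tag{3.14}$$

If $\xi_k^2\|D_k\|$ is below a fixed threshold, then $G_k$ is nonsingular, and (3.1)–(3.2) give

$$\|d_k-d_k^N\|\le C(\xi_k^2\|D_k\|+\xi_k\alpha_k)\|x_k-x^\star\|. \tag{3.15}$$

Above the threshold $\xi_k$ is bounded away from zero, and (3.3) gives $\|d_k\|^{p-1}\le C\|g_k\|$. The fallback direction has norm at most $2\|g_k\|$. Thus $d_k\to0$ as $x_k\to x^\star$, uniformly in the random draws.

(i) By Theorem 3.1, $H(x^\star)=0$, so $\|H(x_k)\|$ decreases to zero. Choose $\varepsilon_1$ such that the first part of (3.14) holds on $B(x^\star,\varepsilon_1)$. Choose $\varepsilon_2\le\varepsilon_1/2$ such that $\|d_k\|\le\varepsilon_1/2$ whenever $x_k\in B(x^\star,\varepsilon_2)$. Once an iterate lies in the smaller ball and has $\|H(x_k)\|\le c_0\varepsilon_2$, all later iterates lie in that ball. Hence $x_k\to x^\star$.

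Under the additional assumptions, (3.14) and (3.15) give $x_k+d_k-x^\star=o(\|x_k-x^\star\|)$ and $g_k^\top d_k=-(2+o(1))\Psi(x_k)$. Then (3.3) eventually holds because $p>2$, and the unit step is accepted because $\beta_+<\frac12$.

(ii) Every regular zero $x^\star$ is an escape point. Indeed, (3.14) and (3.15) provide $\varepsilon_3>0$ such that, for $x_k$ near $x^\star$ and $\xi_k\le\varepsilon_3$, the test (3.3) holds and every $t\in[1-\varepsilon_3,1]$ satisfies (3.4) and at least halves $\Psi$. The event $\xi_k\le\varepsilon_3$, $\vartheta_1\ge1-\varepsilon_3$ has probability $\varepsilon_3^2$.

With Lemma 3.5, every point of the compact level set is an escape point. A finite cover gives common constants $K$ and $\pi$ in (3.5), and so
$$\mathbb E\Psi(x_{k+K})\le(1-\pi^2)\mathbb E\Psi(x_k).$$
This proves the rate. Convergence of the iterates follows from (i). □

**Remark 3.1.** The mapping (1.4) is piecewise smooth. Suppose that all matrices formed by choosing an active gradient $\nabla H_{ij}(x)^\top$ in each row have nonzero determinants of one sign. The determinant is linear in each row, so all matrices in $\partial H(x)$ are nonsingular, and $x$ is regular. If the $H_{ij}$ are analytic, then Lemma 3.1 (ii) applies to the product of those differences $H_{ij}-H_{il}$ that do not vanish identically. In that case the directions need no random perturbation.

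We now consider complementarity problems. The function $f$ need not be differentiable or monotone.

**Corollary 3.1.** *Let $f$ be a locally Lipschitz, piecewise smooth uniform P-function; the last condition means that, for some $m>0$,*
$$\max_i\,(y_i-z_i)(f_i(y)-f_i(z))\ge m\|y-z\|^2\quad\text{for all }y,z.$$
*Apply Method* (R) *to* (1.3)*, and assume* (D). *Then $\{x_k\}$ converges almost surely to the solution of* (1.2)*, and $\mathbb E\Psi(x_k)$ decreases at a geometric rate.*

*Proof.* The vectors $y-H(y)$ and $f(y)-H(y)$ are nonnegative and complementary. Writing $\Delta$ for the difference of values at two points, we get $(\Delta x_i-\Delta H_i)(\Delta f_i-\Delta H_i)\le0$ for all $i$. Hence
$$m\|\Delta x\|^2\le\|\Delta H\|(\|\Delta x\|+\|\Delta f\|),$$
and $H$ is Lipschitz invertible at every point.

Boundedness of the level sets follows by the standard argument, compare [7, Lemma 3.4]. Suppose that $\{y^l\}$ is unbounded and $\{H(y^l)\}$ is bounded. As $y^l\ge H(y^l)$, we may assume that each coordinate of $y^l$ is bounded or tends to $+\infty$. Replace the latter coordinates by zero to obtain a bounded sequence $\{z^l\}$. Along a subsequence, one index $i$ with $y_i^l\to\infty$ satisfies $f_i(y^l)\ge f_i(z^l)+my_i^l$. Then $H_i(y^l)\to\infty$, a contradiction. Theorem 3.2 (ii) now applies. □

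**Corollary 3.2.** *Let $H$ be piecewise affine with finitely many pieces, and let $\|y-z\|\le L\|H(y)-H(z)\|$ for all $y,z$. Let $Z$ be a finite union of hyperplanes outside which $H$ is differentiable, and let $x_0\notin Z$. Until a zero is found, apply Step 3 to the Newton direction $d_k=-H'(x_k)^{-1}H(x_k)$, omitting the unit trial exactly when $x_k+d_k$ lies in $Z$ and is not a zero. Then the solution is reached after finitely many iterations almost surely, and the number of iterations has a geometrically decreasing tail.*

*Proof.* The level set is bounded. This iteration is Method (R) with $D_k=0$, $\alpha_k=0$ and $\varrho$ so small that (3.3) always holds. By Lemma 3.1 (ii) and Theorem 3.2 (ii), there is a zero $x^\star$ and $\mathbb E\Psi(x_k)\le C\rho^k$. If $\Psi(x_k)$ is below a fixed positive threshold, the piece active at $x_k$ is active at $x^\star$, and so $x_{k+1}=x^\star$. Markov's inequality gives the tail bound. □

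**Remark 3.2.** An affine function with a P-matrix is a uniform P-function. Corollary 3.2 therefore covers the Newton-min method for every linear complementarity problem with a P-matrix, degenerate or not. With full steps that method can cycle [2].

The corollary also covers $H(x)=x-F(x)$ for a piecewise affine contraction $F$ in any norm, such as the value operator of a finite discounted turn-based stochastic game. For stochastic games, Newton's method with the deterministic Armijo rule is the algorithm of Filar and Tolwinski [10], which can fail [1].

## 4. Test examples

The examples in this section are verified by hand.

**Example 4.1.** The deterministic method of [7] does not satisfy Theorem 3.1 (ii). Consider the system of type (1.4)
$$H(x)=\big(x_1,\ \max\{x_2,\ x_2+8(1-x_1)\}\big)^\top .$$
This mapping has a Lipschitz inverse on $\mathbb R^2$, and all matrices in $\partial H(x)$ have determinant one. Its only zero is $(0,-8)^\top$.

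At $x=(s,s)^\top$ with $s>1$ we have $H(x)=x$ and $H'(x)=I$. Run Method (I) of [7] with $\lambda_i^{(k)}=1/H_i(x_k)$ and $r_k=0$. Its direction is $-x/2$, or $-x$ if the safeguard is used. In both cases the trial points are $(1-t)x$, with $t$ running through successive powers of $\frac12$. The kink is reached at $t^\star=1-1/s$.

Every $t<t^\star$ passes the Armijo test. If $t\ge\frac43t^\star$ and $u=(1-t)s$, then $1-u\ge(s-1)/3$. The components of $H((1-t)x)$ then sum to $2+6(1-u)\ge2s$, so $\Psi$ does not decrease and $t$ is rejected.

Put $I_j=[\frac54 2^{-j},\frac32 2^{-j}]$ for $j\ge3$. If $t^\star\in I_j$, the accepted value is $t=2^{-j}$, and the next value of $t^\star$ is
$$\frac{t^\star-2^{-j}}{1-2^{-j}}.$$
The image of $I_j$ under this map contains $I_{j+2}$. By nested compact sets, there is a starting point whose successive values of $t^\star$ lie in $I_3,I_5,I_7,\dots$. All its iterates belong to $D_H$, and they converge to $(1,1)^\top$, which is not Clarke stationary.

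From the same starting point, Method (R), with either provision of Lemma 3.1, converges almost surely to the solution.

**Example 4.2.** Clarke stationarity of accumulation points would not imply Theorem 3.1 (ii). Let
$$H(x)=\big(1+x_1+\big|x_2+|x_1|\big|,\ \ x_2+|x_1|\big)^\top .$$
This is a composition of two piecewise linear shears and a translation, so it has a Lipschitz inverse. The set $\partial_BH(0)$ contains
$$\begin{pmatrix}0&-1\\1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$
Their mean $V$ satisfies $V^\top H(0)=0$, while $H(0)=(1,0)^\top$. Thus the origin is Clarke stationary but is not a solution. Under (D), Method (R) converges almost surely to the solution $(-1,-1)^\top$.

**Example 4.3.** The uniform residuals cannot simply be dropped from Theorem 3.1 (iii). Let
$$H(x)=\big(1+\min\{|x_1|,\ 3|x_1|-2|x_2|\},\ \ |x_1+x_2|-|x_1-x_2|\big)^\top .$$
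The determinants of its pieces are $2$ and $4$. A piecewise affine mapping whose determinants have one sign is open [18, Section 2.3]. It is then metrically regular, because segments can be lifted piece by piece.

Start at $(1,0)^\top$ with $D_k=0$ and $\alpha_k=0$. Condition (D) holds, and the iterates remain on the first axis, where $\|H(x)\|=1+|x_1|$. They are bounded, and no accumulation point is a solution. With uniform residuals, Theorem 3.2 gives almost sure convergence to a solution.

Finally, metric regularity cannot be weakened to nonsingularity of all matrices in $\partial_BH$, as the scalar function $H(x)=1+|x|$ shows.

## Conclusion

Random backtracking, with a random Armijo constant and a random scaling of the parameters of the linear system, extends the global convergence theorem of [7] to regular piecewise smooth equations whose merit function is not differentiable. It requires no additional Jacobian or linear system.

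The constants in the proof deteriorate rapidly with the number of pieces, and no polynomial complexity bound is claimed. Theorem 3.1 makes no assertion at an accumulation point where the merit function is nonsmooth and regularity fails. We do not know whether piecewise smoothness can be replaced by semismoothness.
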